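# On Identifying Nonlinear ICA from Three Environments via the Law of the Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear independent component analysis (ICA) with fewer environments than sources. Existing nonparametric guarantees for $n$ sources require $2n+1$ environments and a smooth mixing function. We show that three environments determine the number of sources, and how each one changes, for every $n$ and every injective measurable mixing function. This holds for generic smooth sources on an interval. It also holds under an explicit condition that can be checked one source at a time. Two environments do not suffice. As a consequence, $n+1$ environments generically determine the values of the sources under measurable mixing, and fewer never do. The proof shows that the law of the environment posterior has a unique factorization.

## 1 Introduction

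A central goal of representation learning is to recover the independent factors that generate data. From a single distribution this is impossible when the factors are mixed nonlinearly [1]. Data from several environments, such as domains, classes or time segments, have become the standard remedy [2–5].

In this setting we observe $X=f(Z_1,\dots,Z_n)$. The injective map $f$ is shared by all environments. The sources $Z_i$ are independent within each environment, and their laws change between environments. The basic nonparametric theorem [3] recovers the sources from $2n+1$ sufficiently variable environments, provided that $f$ and its estimate are smooth with smooth inverses.

A typical multi-domain dataset has only a handful of domains, so this theorem applies only when very few factors change. To our knowledge, it has remained open whether a number of environments that does not grow with $n$ identifies the latent structure of a nonparametric model with unrestricted mixing.

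**Contribution.** We answer this question for sources with smooth positive densities on an interval. We distinguish the latent model, meaning the number of sources and their laws across environments, from the values that the sources take at a given observation.

**1.** Three environments identify the latent model for every $n$, both generically and under an explicit condition (Theorem 3 and Corollary 4). The mixing function may be discontinuous. The competing model may have any number of components, in arbitrary standard Borel spaces. Its components are always statistically equivalent to groups of the true sources.

**2.** Three is optimal. With two environments, every model in a nonempty open set has infinitely many different smooth explanations (Theorem 5).

**3.** The values of the sources are generically identified from $n+1$ environments, again under measurable mixing. They are never identified from fewer (Theorem 6).

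**Related works.** For exponential families with $r$ statistics per source, $nr+1$ environments identify the statistics up to a linear map [2–4]. The nonparametric bound of [3] has been extended to models with invariant components [5]. For a latent Markov network with edge set $E$, it becomes $2n+|E|+1$ [6]. Fewer environments suffice when the mixing is restricted, for example to piecewise affine maps with Gaussian mixture sources [7], analytic maps with Laplace-like sources [8], or acyclic causal models [9]. For measurable generators, [10] describes the indeterminacies through measure transport between the admissible latent laws.

The law of the posterior is Blackwell's invariant of a statistical experiment, and its Hellinger transform is multiplicative over independent experiments [11, 12]. We use the lifting of couplings from posteriors to inputs, which appears for domain adaptation in [13]. The principle that irreducible zero sets make multidimensional factorization unique comes from phase retrieval and blind deconvolution [14–16]. The exchange of zeros in one dimension comes from the same literature [17]. Our measures live on curves, and our main technical task is to prove the required irreducibility for them. That proof uses the tropical picture of a complex curve [18].

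## 2 Nonlinear ICA with Three Environments

### 2.1 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $f\#P$ for a push-forward, $*$ for convolution, and $\theta\cdot v=\sum_k\theta_kv_k$ for real or complex vectors. There are $d+1$ environments, indexed by $k=0,\dots,d$.

A *model* has components $W_1,\dots,W_m$ in standard Borel spaces. In environment $k$ they are independent with laws $Q_{k,1},\dots,Q_{k,m}$. We observe $X=g(W)$ in a standard Borel space, where $g$ is Borel and is injective on a set of full measure in every environment. Two models are *equivalent* if they give $X$ the same law $P_k$ for every $k$. A component is *stationary* if its law does not depend on $k$.

A *smooth source* is a tuple $(p_0,\dots,p_d)$ of positive $C^\infty$ probability densities on $[0,1]$. These tuples form a Baire space $\mathcal S_d$ in the $C^\infty$ topology. A property is *generic* if it holds on a residual set, that is, a set containing a countable intersection of dense open sets. The *curve* of a source is
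$$a(t)=\big(a^1(t),\dots,a^d(t)\big),\qquad a^k=\log(p_k/p_0).$$

A *smooth model* is a model whose components are smooth sources. Its mixing function is still only Borel. For the true model we write $Z_1,\dots,Z_n$ for the sources, $a_1,\dots,a_n$ for their curves, and $f$ for the mixing function.

### 2.2 Background on identifiability

The variability assumption of [3] asks that the $2n$ vectors $a_i'(z_i),a_i''(z_i)\in\mathbb R^d$ be linearly independent, which forces $d\ge 2n$. The proof differentiates the likelihood ratios twice at one point, so it also needs smooth mixing. We use the whole distribution of the likelihood ratios instead. That distribution is unaffected by the mixing.

### 2.3 Identifiability via the law of the posterior

Let $\Lambda(x)=\big(\log\frac{dP_k}{dP_0}(x)\big)_{k=1}^d$. These are the logits of the Bayes classifier that predicts the environment from $x$ under a uniform prior.

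**Definition 1.** The *signature* of a component $W_j$ is the law $\nu_j$, in environment $0$, of
$$b_j(W_j)=\Big(\log\tfrac{dQ_{k,j}}{dQ_{0,j}}(W_j)\Big)_{k=1}^d .$$
We write $\mu_i$ for the signature of the true source $Z_i$.

In environment $k\ge1$, the law of $b_j(W_j)$ is $e^{\lambda_k}\nu_j(d\lambda)$. The signature therefore describes the component up to reduction to a sufficient statistic. In particular, it determines all $f$-divergences between the laws of that component.

**Proposition 2.** *In any model equivalent to a smooth model, the signatures are well defined and compactly supported. They satisfy $\int e^{\lambda_k}d\nu_j=1$ for $k\in[d]$, and*
$$\nu_1*\dots*\nu_m=\Lambda\#P_0=\mu_1*\dots*\mu_n. \tag{1}$$

A convolution does not in general determine its factors. Our main theorem says that this one does as soon as $d\ge2$.

**Theorem 3.** *For every $d\ge2$ there is a set $\mathcal R_d\subset\mathcal S_d$ with the following properties.*

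*(i) $\mathcal R_d$ is residual.*

*(ii) $\mathcal R_d$ contains every source for which, everywhere on $[0,1]$ and for some constants $c_1,c_2$,*
$$(a^1)'(a^2)''-(a^2)'(a^1)''\ne0\quad\text{and}\quad(c_1a^1+c_2a^2)'\ne0. \tag{V}$$

*(iii) Consider a smooth model with any number $n$ of sources, all in $\mathcal R_d$. For every equivalent model there is a partition of $[n]$ into possibly empty sets $S_1,\dots,S_m$ such that*
$$\nu_j=\mathop{*}_{i\in S_j}\mu_i\qquad(j\in[m]).$$

Grouping sources always gives an equivalent model, so the partition cannot be avoided in this generality. It disappears when the competing model is smooth.

**Corollary 4.** *In the setting of Theorem 3(iii), the following hold.*

*(i) If the equivalent model is smooth and has no stationary component, then $m=n$ and $\nu_j=\mu_{\pi(j)}$ for a permutation $\pi$. If the curves $b_j$ and $a_{\pi(j)}$ are injective, a single homeomorphism of $[0,1]$ carries the law of $W_j$ to that of $Z_{\pi(j)}$ in every environment.*

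*(ii) There is a Markov kernel $X\mapsto X'=f(Z')$ that preserves every $P_k$ and satisfies, almost surely, $\Lambda(X')=\Lambda(X)$ and $b_j(W_j)=\sum_{i\in S_j}a_i(Z_i')$ for all $j$.*

Thus three environments reveal how many factors have changed, and how the Kullback–Leibler divergence between two environments divides among them. They also determine the conditional law of $(a_i(Z_i))_i$ given $\Lambda(X)$. The true model may contain an additional independent stationary component of any dimension without affecting Theorem 3, since it contributes $\delta_0$ to (1).

The first half of (V) is the variability assumption of [3] for a single source. The second half is a monotone likelihood ratio condition. Nothing is assumed about the relation between different sources, which may even be identically distributed. Here are two examples.

- Gaussians truncated to $[0,1]$ satisfy (V) when their three natural parameters are not collinear. The curve is then an invertible affine image of $(t,t^2)$.
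- Logistic sources on $\mathbb R$ with a common scale and three distinct locations satisfy (V). In the quantile coordinate of environment $0$, one has $(a^k)'=-2/(t+\gamma_k)$ with $\gamma_1\ne\gamma_2$ outside $[-1,0]$.

**Two environments are not enough:** With $d=1$, identifiability fails on an open set of models.

**Theorem 5.** *Let $d=1$ and $n\ge2$. Suppose that $a_1'$ and $a_2'$ never vanish. Then there are infinitely many equivalent smooth models with $n$ sources whose multisets of signatures are pairwise different.*

**Recovering the values of the sources:** The remaining ambiguity is the kernel in Corollary 4(ii). It becomes trivial when there are enough environments.

**Theorem 6.** *Let $n\ge2$.*

*(i) If $d\ge n$, the following holds for generic sources in $\mathcal S_d^{\,n}$ and every mixing function. In every equivalent model without stationary components, $W_j$ and $Z_{S_j}$ are almost surely functions of each other. In particular, if that model is smooth or has $n$ components, it recovers the sources up to a permutation and componentwise bijections, modulo null sets.*

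*(ii) If $d<n$, every smooth model has an equivalent smooth model with $n$ sources in which some $W_j$ is not a function of any single $Z_i$.*

## 3 Estimating the Signatures via Optimal Transport

Theorem 3 gives an estimator that never fits the mixing function. Train a classifier of environments with logits $\hat\Lambda$, and let $\hat\mu$ be the empirical law of $\hat\Lambda(X)$ on held-out data from environment $0$. If $\hat\Lambda\to\Lambda$ in $L^1(P_0)$ and the held-out sample grows, then $\hat\mu\to\Lambda\#P_0$ in probability for the Wasserstein distance $\mathcal W_1$.

Fix $B>0$. Let $\mathcal C$ consist of the probability measures that satisfy $\int e^{\lambda_k}d\nu=1$ for all $k$ and are supported on the image of a $B$-Lipschitz map from $[0,1]$ into the closed ball of radius $B$.

**Proposition 7.** *Suppose that the sources lie in $\mathcal R_d$, their signatures lie in $\mathcal C$, and $m\ge n$. As $\mathcal W_1(\hat\mu,\Lambda\#P_0)\to0$, the minimizers of $\mathcal W_1(\nu_1*\dots*\nu_m,\hat\mu)$ over $\mathcal C^m$ converge, up to order, to $(\mu_1,\dots,\mu_n,\delta_0,\dots,\delta_0)$.*

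## 4 Conclusion

For generic smooth sources and unrestricted injective mixing, nonlinear ICA has two thresholds. Three environments determine the latent model, and $n+1$ determine the values of the sources.

Our proofs need bounded likelihood ratios. Some restriction is necessary: for untruncated Gaussians with shifted means, $\Lambda\#P_0$ is Gaussian and does not reveal $n$. We leave open which unbounded families are identifiable, and at what rate the estimator of Section 3 converges.

---

# Supplement

- Appendix A fixes terminology and recalls standard facts.
- Appendix B proves Proposition 2 and Theorem 3.
- Appendix C proves the other results.

## A Notations and definitions

### A.1 Divisors

We use standard facts from [19, 20]. For an entire function $H\not\equiv0$ on $\mathbb C^2$, the divisor $\operatorname{div}H$ lists the irreducible components of its zero set with their multiplicities. All our divisors have nonnegative multiplicities. Each is the divisor of an entire function, and $H$ divides $G$ exactly when $\operatorname{div}H\le\operatorname{div}G$. We use the same letter for a divisor and its support.

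We call $H$ *reduced* if all multiplicities equal one. A zero is *regular* if $\nabla H\ne0$ there. A divisor is *symmetric* if it is invariant under $\theta\mapsto\bar\theta$.

A decomposition $\operatorname{div}H=D_1+D_2$ is *nontrivial* if both parts are nonzero, and *separated* if $D_1\cap D_2=\emptyset$. A regular zero belongs to exactly one part, and that part is constant along any path of regular zeros.

Bochner's tube theorem states that a holomorphic function on $U+i\mathbb R^2$, with $U$ open and connected, extends to $\operatorname{conv}(U)+i\mathbb R^2$. Applying it to the reciprocal of a defining function gives the following fact.

**(T)** If $D\ne0$, then $\operatorname{Re}D$ is not contained in a translate of a closed convex cone that contains no line.

### A.2 Exponential sums

Fix distinct points $v_1,\dots,v_N\in\mathbb R^2$, no three of them collinear. For $\beta\in\mathbb C^N\setminus\{0\}$, put
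$$E_\beta(w)=\sum_j\beta_je^{w\cdot v_j},\qquad \Phi_\beta(w)=\max_j|\beta_je^{w\cdot v_j}|.$$
The *normalized translate* $E_\beta(w+\cdot)/\Phi_\beta(w)$ equals $E_{\beta'}$ for some $\beta'$ with $\max_j|\beta'_j|=1$. So every sequence of normalized translates has a subsequence converging locally uniformly to a nonzero sum.

A sum has a zero exactly when it has at least two nonzero terms, by Hadamard's theorem on a generic line. A sum with two or three terms has only regular zeros, because a non-regular zero would give an affine dependence among its $v_j$.

### A.3 Prime pairs

For a smooth curve $a:[0,1]\to\mathbb R^2$ and a smooth function $p>0$, let
$$F(\theta)=\int_0^1e^{\theta\cdot a(t)}p(t)\,dt,\qquad\theta\in\mathbb C^2 .$$
Translating $a$ or rescaling $p$ does not change $\operatorname{div}F$. Every pair consisting of a curve in $\mathbb R^d$ and a positive function can be normalized in this way to the pair $(a,p_0)$ of a unique source. We therefore perturb pairs freely.

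**Definition 8.** The pair $(a,p)$ is *prime* if $a$ is not contained in a line and $\operatorname{div}F$ has no nontrivial decomposition into symmetric parts.

**Definition 9.** A unit vector $u\in\mathbb R^2$ is *admissible* if $\varphi=u\cdot a$ satisfies the following conditions.

- Its derivative is nonzero at $0$ and $1$.
- It has at least one critical point, and all critical points are nondegenerate.
- It has a unique maximizer and a unique minimizer.
- If $t_1,\dots,t_N$ are the endpoints and the critical points, no three of the points $v_j=a(t_j)$ are collinear.

Admissibility is an open condition on $(u,a)$, and $N\ge3$ is locally constant.

## B Proofs of the key results

### B.1 Useful lemmas

**Lemma 10.** *Let entire functions $H_l$ converge locally uniformly to $E\not\equiv0$, and let $\operatorname{div}H_l=D_1^l+D_2^l$. Along a subsequence there is a decomposition $\operatorname{div}E=D_1+D_2$ such that $D_i$ contains every limit of points of $D_i^l$. If the given decompositions are separated and $E$ is reduced, then the limit decomposition is separated.*

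*Proof.* Cover $\mathbb C^2$ by countably many bidiscs $\Delta\times\Delta'$, each in suitable linear coordinates $(x,y)$, with $E\ne0$ on $\bar\Delta\times\partial\Delta'$. On such a bidisc and for large $l$, the divisor $D_i^l$ is defined by a monic polynomial $P_i^l$ in $y$. Its coefficients are holomorphic in $x$, its roots lie in $\Delta'$, and its degree is bounded.

By Montel's theorem and a diagonal argument, $P_i^l\to P_i$ on every bidisc along a subsequence. The product $P_1P_2$ is the Weierstrass polynomial of $E$. The divisors of the $P_i$ agree on overlaps, being weak limits of the same currents of integration. This defines $D_1$ and $D_2$.

In the separated case, the resultant of $P_1^l$ and $P_2^l$ has no zero in $\Delta$. By Hurwitz's theorem, its limit has no zero or vanishes identically. The second case would make $E$ non-reduced. ∎

**Lemma 11.** *Every $E_\beta$ is reduced. If it has at least three nonzero terms, its divisor has no nontrivial separated decomposition.*

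*Proof.* Discard the zero coefficients. Suppose $w_l$ are zeros with $|\operatorname{Re}w_l|\to\infty$ and $\operatorname{Re}w_l/|\operatorname{Re}w_l|\to q$. A limit of the normalized translates at $w_l$ contains only terms that maximize $q\cdot v_j$, and it vanishes at $0$. So it has exactly two terms, and $q$ is an outer normal to an edge of $\operatorname{conv}\{v_j\}$. In particular, $w_l$ is regular for large $l$. By (T), every irreducible component contains such a sequence. Hence $E_\beta$ is reduced.

We prove the second claim by induction on $N$. For $N=3$, an affine change of variables turns the zero set into $\{1+e^{w_1}+e^{w_2}=0\}$. This is a $\mathbb Z^2$-covering of $\mathbb C\setminus\{0,-1\}$ under $w\mapsto e^{w_1}$. The loops around $0$ and $-1$ generate $\mathbb Z^2$, so the covering is connected.

Let $N\ge4$, and let $v_N$ be a vertex of the convex hull. For $s\in[0,1]$, write $E^s$ for the sum in which $\beta_N$ is replaced by $s\beta_N$. Suppose that $\operatorname{div}E^1=D_1+D_2$ is nontrivial and separated. We transfer this decomposition to $E^0$.

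*Uniform constants.* There is $r>0$ such that the two parts of any separated decomposition of any $E^s$ are at distance more than $3r$. Otherwise, normalized translates and Lemma 10 would give a separated decomposition with $0$ in both parts.

There is also $\epsilon\in(0,1)$ such that, for all $s\in(0,1]$, every zero of $E^{(1-\epsilon)s}$ is within $r$ of a zero of $E^s$. Otherwise, let $\epsilon\to0$ and normalize both sums at the offending zeros. They have a common nonzero limit vanishing at $0$, which contradicts Hurwitz's theorem.

*Transfer.* Put $s_l=(1-\epsilon)^l$ and $D_i^0=D_i$. Let $D_i^{l+1}$ consist of the zeros of $E^{s_{l+1}}$ within $r$ of $D_i^l$. These two sets cover the zero set and are at positive distance. They therefore form a separated decomposition.

*Neither part escapes to infinity.* The outer normals of the two edges at $v_N$ lie in the interior of a closed convex cone containing no line. By (T), $D_i$ contains a sequence whose real parts escape along the normal to some other edge. Along a subsequence, the normalized translates of $E^s$ converge to one binomial vanishing at $0$. The convergence is uniform in $s\in[0,1]$, because the $N$th term is negligible there.

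So there is a point $w_i^*\in D_i$ such that every $E^s$ has a zero within $r/2$ of $w_i^*$. By induction on $l$, these zeros of $E^{s_l}$ belong to $D_i^l$.

Lemma 10 now gives a nontrivial separated decomposition of $\operatorname{div}E^0$. This contradicts the induction hypothesis. ∎

**Lemma 12.** *(i) Let $u$ be admissible. There are coefficients $\beta_j(\tau)$, with moduli equal to positive constants times $\tau^{-1}$ or $\tau^{-1/2}$, such that for every fixed $M$,*
$$F(i\tau u+w)=E_{\beta(\tau)}(w)+o\big(\Phi_{\beta(\tau)}(w)\big)$$
*as $\tau\to\infty$, uniformly over $w\in\mathbb C^2$ with $|w|\le M\log\tau$.*

*(ii) Suppose that $u\cdot a$ has a unique maximizer, which is either a nondegenerate interior critical point or an endpoint with nonzero slope. Then there is $M_0$ such that, for every $R$,*
$$F(\zeta u+\eta u^\perp)\ne0$$
*whenever $|\eta|\le R$, $\operatorname{Re}\zeta\ge M_0\log|\zeta|$, and $|\zeta|$ is large in terms of $R$.*

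*Proof.* Let $h\in C_c^\infty(\mathbb R)$, $\operatorname{Re}\zeta\ge0$ and $\zeta\neq0$. Parseval's identity and two integrations by parts give, respectively,
$$\int_{\mathbb R}e^{-\zeta s^2}h\,ds=\sqrt{\pi/\zeta}\,\Big(h(0)+O\big(|\zeta|^{-1}\textstyle\int\xi^2|\hat h(\xi)|\,d\xi\big)\Big), \tag{2}$$
$$\int_0^\infty e^{-\zeta s}h\,ds=\zeta^{-1}\Big(h(0)+O\big(|\zeta|^{-1}\textstyle\int|h''|\big)\Big). \tag{3}$$

(i) Put $\varphi=u\cdot a$ and $\delta=\tau^{-1/4}$. Split the integral using smooth cutoffs of width $\delta$ at the points $t_j$.

Away from these points, $|\varphi'|\ge c\delta$. Each integration by parts against $e^{i\tau\varphi}$ gains a factor $O(\tau^{-1}\delta^{-2})=O(\tau^{-1/2})$. Since $|e^{w\cdot a}|\le\tau^{O(M)}$, this part is smaller than every power of $1/\tau$. It is negligible because $\Phi_{\beta(\tau)}(w)\ge\tau^{-O(M+1)}$.

Near $t_j$, factor out $e^{i\tau\varphi(t_j)+w\cdot v_j}$. Substitute $\varphi-\varphi(t_j)=\pm s^2$ at a critical point, and $\varphi-\varphi(t_j)=\pm s$ at an endpoint. The remaining amplitude $h$ is supported on $|s|=O(\delta)$. Because $|w|\delta\to0$, its $r$th derivative is $O(\delta^{-r})$. Moreover, $h(0)$ is a positive constant independent of $w$ and $\tau$. So (2) and (3) give the $j$th term with relative error $O(\tau^{-1/2})$.

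(ii) Factor out $e^{\zeta\max\varphi}$ and use a fixed cutoff at the maximizer. By (2) or (3), the local part has modulus at least $c_R/|\zeta|$ for large $|\zeta|$. The rest is $O_R(e^{-c\operatorname{Re}\zeta})$, with $c>0$ independent of $R$. Take $M_0=2/c$. ∎

### B.2 The zero set of a source

**Proposition 13.** *Let $u$ be admissible. Suppose that all zeros of $F$ are regular, or that $N=3$. If $(a,p)$ is not prime, then $F$ vanishes on an algebraic curve.*

*Proof.* Let $\operatorname{div}F=D_1+D_2$ be a nontrivial decomposition into symmetric parts. In Steps 1 and 2 we use the coordinate $w=\theta-i\tau u$. We write $T_j(w)=\beta_j(\tau)e^{w\cdot v_j}$, and we pass to subsequences of $\tau\to\infty$ freely.

If $w_\tau=O(\log\tau)$, then by Lemma 12(i) the functions $F(i\tau u+w_\tau+\cdot)/\Phi_{\beta(\tau)}(w_\tau)$ converge to a nonzero exponential sum. We call it the *limit at $w_\tau$*.

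*Step 1: there are no points $w_\tau\in D_1$ and $w_\tau'\in D_2$ of size $O(\log\tau)$ at bounded distance from each other.*

Suppose there are, with $w_\tau'-w_\tau\to\omega$. The limit at $w_\tau$ vanishes at $0$ and at $\omega$, so it has at least two terms.

Suppose first that it has at least three. Lemma 10 gives a nontrivial decomposition of its divisor. If $F$ has only regular zeros, this decomposition is separated by Lemmas 10 and 11. If $N=3$, it is separated because the limit has only regular zeros. Both cases contradict Lemma 11.

Now suppose that the limit has exactly two terms, say the first two, so that $(T_2/T_1)(w_\tau)\to-1$. Choose a real vector $q$ with $q\cdot v_1=q\cdot v_2<q\cdot v_3$. Along the ray $w_\tau+sq$, the ratio $T_2/T_1$ is constant and $|T_3/T_1|$ grows exponentially.

Fix a small $\gamma>0$. The quantity $\max_{j\ge3}|T_j/T_1|$ is $o(1)$ at $s=0$. It first reaches $\gamma$ at some $s_\tau=O(\log\tau)$. For $0\le s\le s_\tau$ and $w$ in a fixed ball,
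$$\frac{F(i\tau u+w_\tau+sq+w)}{T_1(w_\tau+sq)}=e^{w\cdot v_1}-e^{w\cdot v_2}+O(\gamma)+o(1).$$

Put $v=(v_1-v_2)/|v_1-v_2|^2$. Consider the two discs $w=\xi v$ and $w=w_\tau'-w_\tau+\xi v$, with $|\xi|\le1$. On each, the binomial tends to a nonvanishing multiple of $e^\xi-1$. For small $\gamma$, Rouché's theorem gives exactly one zero on each disc. These zeros are regular and depend continuously on $s$.

At $s=0$ they are $w_\tau$ and $w'_\tau$. At $s=s_\tau$ they therefore still lie in $D_1$ and $D_2$, at bounded distance from $w_\tau+s_\tau q$. The limit there has at least three terms, which we have already excluded.

*Step 2: for a large fixed $M$, one fixed part avoids the ball $|w|\le M\log\tau$ for all large $\tau$.*

Let $\Gamma_\tau\subset\mathbb R^2$ be the set where the maximum of the affine functions $x\mapsto\log|T_j(x)|$ is attained at least twice. It is the projection of the edges and vertices of the epigraph of that maximum. The epigraph is a polyhedron containing no line, since the $v_j$ are not collinear. Hence $\Gamma_\tau$ is connected and has a vertex.

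Each vertex solves a nonsingular linear system $\log|T_i|=\log|T_j|=\log|T_k|$, so it has size $O(\log\tau)$. Take $M$ so large that all vertices lie within $\frac M2\log\tau$ of the origin. Then the set
$$K_\tau=\{w:\ \operatorname{Re}w\in\Gamma_\tau,\ |\operatorname{Re}w|\le2M\log\tau,\ |\operatorname{Im}w|\le2M\log\tau\}$$
is connected. There is a constant $\rho$ such that the following hold for large $\tau$.

- Every point of $K_\tau$ is within $\rho$ of a zero. Indeed, any limit at points of $K_\tau$ has at least two terms, so it has a zero, and Hurwitz's theorem applies.
- Every zero with $|w|\le M\log\tau$ is within $\rho$ of $K_\tau$. Indeed, at a zero the second largest term is at least $1/(2N)$ times the largest. A bounded move of $\operatorname{Re}w$ therefore changes the maximizer.

Suppose both parts meet the ball for arbitrarily large $\tau$. Their closed $\rho$-neighborhoods cover the connected set $K_\tau$, and both meet it. So some point of $K_\tau$ is within $\rho$ of both parts, contradicting Step 1.

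The zero near a vertex of $\Gamma_\tau$ also lies in the corresponding ball for every $\tau'$ with $|\tau'-\tau|\le1$. So the part that meets the ball does not depend on $\tau$, once $\tau$ is large.

*Step 3: one part is algebraic.*

Let $D$ be the part that avoids the balls. Apply Lemma 12(ii) to $u$ and $-u$, and take $M>M_0+1$ in Step 2. A zero $\zeta u+\eta u^\perp$ with $|\eta|\le R$, $\operatorname{Im}\zeta\ge0$ and $|\zeta|$ large lies in the ball for $\tau=\operatorname{Im}\zeta$. Hence it is not in $D$. Since $D$ is symmetric, $D\cap\{|\eta|\le R\}$ is bounded for every $R$. In other words, $\theta\mapsto\theta\cdot u^\perp$ is proper on $D$.

Repeat the argument for three nearby admissible directions. Two of them select the same part $D$. We obtain linear coordinates $(x,y)$ that are both proper on $D$.

Since $x$ is proper, $D$ is the divisor of a function $P(x,y)$ that is a monic polynomial in $y$, of positive degree, with coefficients entire in $x$. Since $y$ is proper, all its roots tend to infinity as $x\to\infty$. For every fixed $y_0$ we then have $P(x,y_0)\to\infty$, so $P(\cdot,y_0)$ is a polynomial. Interpolation in $y$ shows that $P$ is a polynomial. ∎

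**Proposition 14.** *(i) Prime pairs form a residual set. (ii) Every pair satisfying (V) is prime.*

*Proof of (i).* We verify that three conditions are generic. Together with Proposition 13, they imply primality.

*An admissible direction exists.* This condition is open. For density, choose $u$ normal to $a'$ at an interior point. Perturb $u\cdot a$ so that this critical point is nondegenerate. Perturb it again to a Morse function with nonzero end slopes and distinct values at the $t_j$. Finally, perturb $u^\perp\cdot a$ to put the $v_j$ in general position.

For the other two conditions, we cover the failures by countably many closed sets and show that each has empty interior. In doing so we may assume that $a$ is a polynomial curve not contained in a line, since such curves are dense. We perturb $p$ to
$$p_c=p+\sum_{r=0}^Kc_rt^r,\qquad c\in\mathbb R^{K+1}\text{ small},$$
and write $F_c$ for the transform.

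For distinct $\theta_1,\dots,\theta_L\in\mathbb C^2$, the functions $e^{\theta_j\cdot a}$ are linearly independent. This is because they are exponentials of polynomials with nonconstant pairwise differences. Therefore
$$\operatorname{rank}_{\mathbb C}\Big(\int_0^1t^re^{\theta_j\cdot a(t)}dt\Big)_{r\le K,\ j\le L}=L \tag{4}$$
for large $K$. A single $K$ works on any compact set of such tuples.

*All zeros are regular.* The pairs with a non-regular zero in $|\theta|\le R$ form a closed set. Put $\kappa=1/\max|a|$. If $|\operatorname{Im}\theta|\le\kappa$, then $\operatorname{Re}F_c(\theta)>0$.

On $\{|\theta|\le R+1,\ |\operatorname{Im}\theta|\ge\kappa\}$, apply (4) to the pair $(\theta,\bar\theta)$. It shows that $c\mapsto F_c(\theta)$ is a submersion onto $\mathbb C$. By the parametric form of Sard's theorem, for almost every $c$, zero is a regular value of $F_c$ on the interior of this set.

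*$F$ vanishes on no algebraic curve.* Such a curve avoids the origin. It is therefore $\{P=0\}$ for a polynomial of some degree $q\ge1$ with $P(0)=1$. For integers $j$, let $\ell_j$ be the complex line spanned by $(1,j)$. The curve meets all but at most $q$ of these lines.

Fix $q$ and a set of $L=2(q+1)^2+1$ lines. Let $V$ be the set of tuples $(\theta_j)$, with $\theta_j\in\ell_j$, on which some such $P$ vanishes. The entries of each tuple are distinct. Each $P$ contributes finitely many tuples, so $V$ is semialgebraic of real dimension less than $L$. It is a countable union of compact subsets $C$ of manifolds of dimension less than $L$.

The pairs for which $F$ vanishes on some tuple in $C$ form a closed set. By (4), the equations $F_c(\theta_j)=0$ have real rank at least $L$ in $c$. Their solutions in (tuple, $c$) thus lie in countably many manifolds of dimension less than $K+1$. So almost every $c$ admits no solution. There are only countably many choices of $q$, of the lines, and of $C$.

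*Proof of (ii).* Primality is invariant under reparametrization and under invertible real affine maps of the curve. So we may assume
$$a(t)=(t,y(t)),\qquad y''>0,\qquad y(0)=y(1)=0.$$
The normal at an interior point where $y'\ne0$ is admissible with $N=3$. By Proposition 13, it remains to exclude algebraic curves.

Suppose $\theta\to\infty$ with $\theta/|\theta|\to\omega$. Suppose also that $\operatorname{Re}\omega\cdot a$ is maximized only at endpoints, with nonzero slope there. Integration by parts near those endpoints $t$ gives
$$F(\theta)=\sum_t\pm\frac{p(t)\,e^{\theta\cdot a(t)}}{\theta\cdot a'(t)}\,(1+o(1)), \tag{5}$$
because the rest of the integral is exponentially smaller.

Now suppose that $F$ vanishes on an algebraic curve. The curve has a branch $\theta(\sigma)=\sigma^q\lambda+O(|\sigma|^{q-1})$, meromorphic at $\sigma=\infty$, with $q\ge1$ and $\lambda\ne0$. By choosing a ray of $\sigma$, we can make $\omega$ any unimodular multiple of $\lambda/|\lambda|$.

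If $\lambda_1\ne0$, choose $\operatorname{Re}\omega_1\ne0$ and $\operatorname{Re}\omega_2\ge0$. Then $\operatorname{Re}\omega\cdot a$ is convex and has different values at the two endpoints. So (5) has a single term and $F\ne0$, a contradiction.

If $\lambda_1=0$, choose $\omega=(0,1)$. Then (5) has two terms, and $F=0$ forces $e^{\theta_1}$ to converge to a nonzero limit. By continuity, $\theta_1$ is bounded along the ray. Being meromorphic at infinity, it is bounded for all large $\sigma$. Now take a ray with $\omega=(0,-1)$. Lemma 12(ii) with $u=(0,-1)$ gives $F\neq0$ there, again a contradiction. ∎

### B.3 Proofs of Proposition 2 and Theorem 3

*Proof of Proposition 2.* An injective Borel map has a Borel inverse on its image, so it preserves likelihood ratios. The laws $P_k$ are mutually absolutely continuous. Hence so are the product laws of $W$ and their marginals. Consequently
$$\Lambda(X)=\sum_ia_i(Z_i)=\sum_jb_j(W_j)\quad\text{almost surely},$$
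and independence gives (1). The sum of the supports of the $\nu_j$ lies in the compact support of $\Lambda\#P_0$, so each is compact. The normalization holds because a likelihood ratio has mean one. ∎

Let $\Pi_0$ be the projection of $\mathbb R^d$ onto its first two coordinates. Define $\mathcal R_d$ to be the set of sources such that $(\Pi a,p_0)$ is prime for all rational $2\times d$ matrices $\Pi$ in some neighborhood of $\Pi_0$.

**Proposition 15.** *Let $\mu_1,\dots,\mu_n$ be signatures of sources in $\mathcal R_d$. Suppose that $\nu_1*\dots*\nu_m=\mu_1*\dots*\mu_n$, where the $\nu_j$ are probability measures with $\int e^{\lambda_k}d\nu_j=1$ for all $k$. Then $\nu_j=*_{i\in S_j}\mu_i$ for a partition $S_1,\dots,S_m$ of $[n]$.*

*Proof.* All the measures have compact support. Translate them to have mean zero. Let $G$, $G'$ and $F_i$ be the Laplace transforms of the centered versions of $\nu_1$, $\nu_2*\dots*\nu_m$ and $\mu_i$. Put $F_S=\prod_{i\in S}F_i$, so that $GG'=F_{[n]}$.

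First let $d=2$. The divisor of $F_1$ is the sum of $D_1=\min(\operatorname{div}F_1,\operatorname{div}G)$ and a remainder $D_2\le\operatorname{div}G'$. Both are symmetric, so one of them is zero. Hence $F_1$ divides $G$ or $G'$.

Divide by $F_1$ and repeat with $F_2,\dots,F_n$. We obtain a set $S$ with $\operatorname{div}G=\operatorname{div}F_S$. On every complex line through the origin, $G$ and $F_S$ have exponential type and the same zeros. Both have value $1$ and derivative $0$ at the origin. Hadamard's theorem gives $G=F_S$.

For general $d$, apply this argument to the images of the measures under each rational $\Pi$ near $\Pi_0$. It shows that $G$ agrees with some $F_S$ at the first row of $\Pi$. So $\prod_{S\subset[n]}(G-F_S)$ vanishes at all rational points of an open subset of $\mathbb R^d$. This entire function therefore vanishes identically, and so does one of its factors.

Thus $\nu_1$ is a translate of $*_{i\in S}\mu_i$. The normalization forces the translation to be zero. Cancel this factor from the transforms and use induction on $m$. ∎

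*Proof of Theorem 3.* For $\Pi$ of rank two, the map $(a,p)\mapsto(\Pi a,p)$ is continuous and open, so preimages of residual sets are residual. Proposition 14(i) and a countable intersection give part (i). Condition (V) persists when $\Pi_0$ is perturbed, so Proposition 14(ii) gives part (ii). Part (iii) follows from Propositions 2 and 15. ∎

## C Proofs of the remaining results

### C.1 Proofs of Corollary 4 and Proposition 7

*Proof of Corollary 4.* (i) No curve $\Pi_0a_i$ lies in a line. So for $i\ne i'$, the map $(t,t')\mapsto\Pi_0(a_i(t)+a_{i'}(t'))$ has rank two somewhere. The planar projection of a convolution of two or more of the $\mu_i$ therefore has a nonzero absolutely continuous part. Such a convolution cannot be supported on a Lipschitz curve, so $|S_j|\le1$.

An empty $S_j$ means that $W_j$ is stationary. Hence every $S_j$ is a singleton $\{\pi(j)\}$. The curves $b_j$ and $a_{\pi(j)}$ have the same image, namely the support of $\nu_j$. When both are injective, $a_{\pi(j)}^{-1}\circ b_j$ is the required homeomorphism.

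(ii) We glue along the likelihood ratios, as in [13]. Put $A_S(z)=\sum_{i\in S}a_i(z_i)$. The conditional law of $Z_S$ given $A_S(Z)$ is the same in all environments, because the likelihood ratios of $Z_S$ are functions of $A_S(Z)$.

Given $W=g^{-1}(X)$, draw the blocks $Z'_{S_j}$ independently from these conditional laws at the values $b_j(W_j)$. In every environment, the vectors $b_j(W_j)$ are independent and have the laws of $A_{S_j}(Z)$. So $Z'$ has the law of $Z$. Summing over $j$ gives $\Lambda(f(Z'))=\Lambda(X)$. ∎

*Proof of Proposition 7.* The set $\mathcal C$ is compact by the Arzelà–Ascoli theorem, and convolution is continuous. The tuple $(\mu_1,\dots,\mu_n,\delta_0,\dots,\delta_0)$ is feasible, so the minimum tends to zero. Every limit of minimizers therefore has convolution $\Lambda\#P_0$. Proposition 15 applies to this limit, and the argument in Corollary 4(i) shows that its blocks have at most one element. ∎

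### C.2 Proof of Theorem 5

For $i=1,2$, the signature $\mu_i$ has a smooth positive density $\rho_i$ on an interval $[x_i,x_i']$. On vertical strips, its Laplace transform satisfies
$$\zeta F_i(\zeta)=\rho_i(x_i')e^{\zeta x_i'}-\rho_i(x_i)e^{\zeta x_i}+O(1/|\zeta|).$$
By Rouché's theorem, $F_i$ has a zero near every sufficiently distant point of a vertical arithmetic progression. So we can choose zeros $\alpha$ of $F_1$ and $\beta\ne\alpha$ of $F_2$ in a fixed strip, with $\operatorname{Im}\alpha\to\infty$ and $|\alpha-\beta|=O(1)$. Put
$$r(\zeta)=\frac{(\zeta-\beta)(\zeta-\bar\beta)}{(\zeta-\alpha)(\zeta-\bar\alpha)}=1+\frac{\kappa}{\zeta-\alpha}+\frac{\bar\kappa}{\zeta-\bar\alpha},\qquad\kappa=\frac{(\alpha-\beta)(\alpha-\bar\beta)}{\alpha-\bar\alpha}=O(1).$$

Since $F_1(\alpha)=0$, the function $F_1(\zeta)/(\zeta-\alpha)$ is the transform of
$$h(x)=-e^{-\alpha x}\int_{x_1}^xe^{\alpha y}\rho_1(y)\,dy,\qquad x\in[x_1,x_1'].$$
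Integration by parts gives $\|h\|_\infty=O(1/|\alpha|)$. So for large $|\alpha|$, the product $rF_1$ is the transform of the smooth positive function $\rho_1+2\operatorname{Re}(\kappa h)$. The same argument applies to $F_2/r$.

Multiply $rF_1$ by a factor $Ce^{c\zeta}$, with $C>0$ and $c\in\mathbb R$, chosen so that the result equals $1$ at $\zeta=0$ and $\zeta=1$. Divide $F_2/r$ by the same factor. The product is still $F_1F_2$, so the second transform is normalized as well. Each resulting density $\tilde\rho_i$ defines a smooth source $(\tilde\rho_i(\lambda),e^\lambda\tilde\rho_i(\lambda))$ after rescaling its interval.

The zeros of the first transform differ from those of $F_1$ exactly at $\alpha,\bar\alpha,\beta,\bar\beta$. We thus obtain infinitely many different signatures, and hence infinitely many multisets.

It remains to match the observations. Send $(z_1,z_2)$ to $\lambda=a_1(z_1)+a_2(z_2)$ together with the value at $z_1$ of the conditional distribution function of $Z_1$ given $\lambda$. This map is injective off a null set. In environment $k\in\{0,1\}$, its image has law
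$$e^{k\lambda}(\mu_1*\mu_2)(d\lambda)\otimes\mathrm{Unif}[0,1].$$
The same construction for the new sources gives the same law. Composing the new map with the inverse of the old one, keeping the other sources, and applying $f$ gives an equivalent model. ∎

### C.3 Proof of Theorem 6

Let $p$ be the joint density of $Z$ in environment $0$. For part (i), keep only the first $n$ coordinates of all curves and of all $b_j$. Put
$$A_S(z)=\sum_{i\in S}a_i(z_i)\in\mathbb R^n,\qquad A=A_{[n]},\qquad J=|\det DA|/p.$$

**Lemma 16.** *Generically, the following hold:*

*(a) $J>0$ almost everywhere;*

*(b) for every nonempty $S\ne[n]$, the map $A_S$ is injective off a null subset of $[0,1]^S$;*

*(c) the map $(A,J)$ is injective off a null set.*

*Proof.* For a continuous map $\Psi$ on a cube, consider the set of $z$ such that $\Psi(z')=\Psi(z)$ for some $z'$ with $|z-z'|\ge1/l$. By compactness and Fatou's lemma, its measure is upper semicontinuous in $\Psi$. The same holds for the measure of $\{J=0\}$. So the models for which all these measures vanish, for the maps in (b) and (c) and every $l$, form a $G_\delta$ set. It remains to prove density.

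Start with curves and reference log-densities that are polynomials, and are thus defined on all of $\mathbb R$. Add $c_it$ to $a_i(t)$, with $c_i\in\mathbb R^n$. Then $\det DA$ is a nonzero polynomial in $(z,c)$, which gives (a) for almost every $c$.

Let $I\ne[n]$ be nonempty. On the set where $z_i\ne z_i'$ for all $i\in I$, the map $A_I(z)-A_I(z')$ is a submersion in $c$. For almost every $c$, its zero set is empty or a manifold of dimension $2|I|-n<|I|$. Its projection to $z_I$ is then null. Taking $I$ to be the set of coordinates where $z$ and $z'$ differ proves (b). It also handles the pairs in (c) that share a coordinate.

Fix such a $c$. The remaining pairs with $A(z)=A(z')$ and $J(z),J(z')>0$ form an $n$-dimensional manifold on which $z_1\ne z_1'$. Multiply the reference density of $Z_1$ by $e^{\gamma z_1}$. The new values of $J$ agree at $z$ and $z'$ exactly when the old ones satisfy
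$$\frac{\log J(z)-\log J(z')}{z_1-z_1'}=\gamma .$$
For all but countably many $\gamma$, this level set is null in the manifold. Its projection to $z$ is then null, which proves (c). ∎

*Proof of Theorem 6(i).* Assume that all sources lie in $\mathcal R_d$ and that the conclusions of Lemma 16 hold. The blocks $S_j$ are nonempty, because no component is stationary. If $m=1$ there is nothing to prove.

Otherwise every block is a proper subset of $[n]$. By (b), we may define
$$Z'_{S_j}=A_{S_j}^{-1}\big(b_j(W_j)\big).$$
Since $W$ is a function of $Z$, we have $Z'=\psi(Z)$ for a Borel map $\psi$. By Theorem 3, $\psi$ preserves the density $p$, and $A\circ\psi=A$ almost everywhere. So $\psi$ preserves almost every conditional law of $Z$ given $A(Z)$.

By (a) and the area formula, almost every such conditional law is supported on a finite fiber, with weights proportional to $1/J$. Almost every fiber avoids the null set in (c), so its weights are distinct. A map that preserves a finitely supported law with distinct weights fixes each atom. Hence $Z'=Z$, and $Z_{S_j}$ is a function of $W_j$.

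The other sources are functions of the other components, so they are independent of $(W_j,Z_{S_j})$. Since $W_j$ is a function of $Z$, it is therefore a function of $Z_{S_j}$ alone. Finally, the blocks are singletons if $m=n$, and also if the model is smooth, by Corollary 4(i).

*Proof of Theorem 6(ii).* We construct a measure-preserving automorphism, in the spirit of [1]. Let $A=\sum_ia_i$, now with all $d<n$ coordinates. Choose an interior point where $DA$ has maximal rank. By the constant rank theorem, there is a small box around it, in smooth coordinates $(y,s)\in[0,1]^{n-1}\times[0,1]$, on which $A$ depends only on $y$.

On each segment $y=\text{const}$, reverse the conditional quantile of $s$ under $p$. Leave all points outside the box fixed. This defines a Borel involution $\psi$ that preserves $p$ and $A$, and hence preserves the law of $Z$ in every environment. So $W=\psi(Z)$, with mixing function $f\circ\psi$, is an equivalent smooth model.

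Suppose each $W_j$ were a function of a single source. Since $W=Z$ outside a small box and $n\ge2$, this would force $W_j=Z_j$ almost everywhere. But $\psi$ moves almost every point of the box, a contradiction. ∎
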